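# Sharp rates for implementing the Markowitz portfolio in multivariate rough Stein–Stein models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abi Jaber, Miller and Pham computed the continuous-time efficient frontier in affine and quadratic Volterra models. We determine how closely it can be approached with finitely many trades or under transaction costs. We work at zero interest rate, under the solvability and moment conditions of their theorems. Consider the multivariate rough Stein–Stein model with all Hurst indices below $1/2$. Let $H$ be the smallest index, and suppose that an asset with this index has a leverage effect or is correlated with another asset. With $n$ equally spaced trading dates, the minimal excess variance is asymptotic to a constant times $n^{-H}$, and we express the constant through the local times of the volatilities at zero. No deterministic choice of dates improves this order. The exact order is $n^{-H/(1-H)}$ for stopping times with $n$ trades on average, and $\varepsilon^{H/(1+H)}$ under proportional costs $\varepsilon$. In multivariate rough Heston models, by contrast, the excess variance is $O(n^{-1})$ and $O(\varepsilon^{2/3})$ for all Hurst indices in $(0,1/2]$.

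## 1 Introduction

The continuous-time version of the Markowitz (1952) problem is solved by a Riccati equation, which becomes a backward stochastic differential equation (BSDE) when the coefficients are random; see Zhou and Li (2000) and Lim (2004). Following the evidence that volatility is rough (Gatheral et al., 2018), Han and Wong (2021) solved the problem in the Volterra Heston model. Abi Jaber, Miller and Pham (2021), henceforth AMP, solved it in two multivariate classes, one affine and one quadratic. The quadratic class contains the rough Stein–Stein model, in which each volatility is a signed Gaussian process. Because volatility may vanish, AMP take as control the *exposure*, that is, the amount invested times the volatility.

An investor trades shares, and does so finitely often. When the optimal position is an Itô process, the resulting loss is well understood. With $n$ trades, the mean-square error has order $n^{-1}$ (Bertsimas et al., 2000; Fukasawa, 2014). An irregular payoff can slow this rate (Gobet and Temam, 2001), but suitable deterministic dates then restore it (Geiss, 2002). Proportional costs $\varepsilon$ cause a loss of order $\varepsilon^{2/3}$ (Janeček and Shreve, 2004; Cai et al., 2017; Ekren et al., 2018).

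The closest work on rough targets is that of Schelling (2019), for quadratic costs, and Autran (2026), who tracks a fractional Brownian motion under proportional costs. For a target that resembles a fractional Brownian motion of index $H$, scaling suggests the orders $n^{-2H}$ and $\varepsilon^{2H/(1+H)}$.

Our goal is to find out how far AMP's solution can be carried over to strategies that can be traded. In the rough Stein–Stein model, the rates turn out to be slower than all of those above. The optimal exposure does not vanish with the volatility, so the optimal number of shares has poles on a random fractal set of times. To our knowledge, no earlier result covers such a target.

**Main contributions.** Under assumptions (A1)–(A2) below, which are provided by AMP's theorems, we obtain:

- **Generic estimates** for the excess variance of an arbitrary strategy, with or without costs (Theorem 3.1).
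- **Classical rates in the affine case**, for fractional kernels of any roughness (Theorem 4.1).
- **Matching lower and upper bounds in the rough Stein–Stein case** (Theorem 5.3). We assume that all Hurst indices are below $1/2$, and that one of the roughest assets has a leverage effect or is correlated with another asset. The lower bounds hold for all admissible strategies, not only for discretizations of the optimal one. For equally spaced dates we find the exact constant.
- **Non-attainment with integrable amounts** in the same model (Corollary 5.4). Thus AMP's existence theorem does not extend to the classical formulation with square-integrable amounts.

| | $n$ equally spaced dates | $n$ stopping times on average | proportional costs $\varepsilon$ |
|---|---|---|---|
| Rough Heston (Theorem 4.1) | $O(n^{-1})$ | $O(n^{-1})$ | $O(\varepsilon^{2/3})$ |
| Rough Stein–Stein (Theorem 5.3) | $\sim \text{const}\cdot n^{-H}$ | $\asymp n^{-H/(1-H)}$ | $\asymp\varepsilon^{H/(1+H)}$ |

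*Table 1: Minimal excess variance over the frictionless frontier.*

**Outline of the paper.** Section 2 formulates the problem, and Section 3 gives the generic estimates. Sections 4 and 5 treat the affine and quadratic models. Section 6 discusses examples. The technical proofs and the computation of the exact constant are in the appendices.

**Notations.** The letters $c,C$ denote positive constants that may depend on the model. We write $\|\cdot\|_q$ for the $L^q(\mathbb P)$ norm, and set $\varphi(x)=1/(1+x^2)$. Note that $\varphi(x+z)\le2(1+z^2)\varphi(x)$.

A *grid* of mesh $\ell$ divides $[0,T]$ into equal *cells* $I=[s,s+\ell]$. In sums over cells, $s$ is the left endpoint of $I$. We write $\xi=\mathcal O(x)$ if, for every $q<\infty$, we have $\|\xi\|_q\le C_qx$ for all sufficiently small meshes, uniformly over cells. If $\xi_I=\mathcal O(x)$, a union bound gives

$$\max_I|\xi_I|=\mathcal O(x\ell^{-a})\quad\text{for every }a>0.\tag{1.1}$$

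## 2 Formulation of the problem

The interest rate is zero. Let $B$ be a $d$-dimensional Brownian motion with positive definite correlation matrix $R$, and write $|x|_R^2=x^\top Rx$. Let $B^\perp$ be an independent standard Brownian motion, and set
$$W^i=\rho_iB^i+\sqrt{1-\rho_i^2}\,B^{\perp,i},\qquad i=1,\dots,d.$$
Prices follow
$$dS^i_t=S^i_t\sigma^i_t\,(\mu^i_t\,dt+dB^i_t),\qquad \mu^i=\theta_i\sigma^i,$$
where $\sigma$ is continuous and adapted.

A *strategy* is an adapted càdlàg process $\vartheta$ of finite variation, giving the numbers of shares, with $\vartheta_{0-}=0$. For a cost rate $\varepsilon\ge0$, its exposure, fees and gain are
$$\alpha^i=\vartheta^iS^i\sigma^i,\qquad \Phi_t=\varepsilon\sum_i\int_{[0,t]}S^i|d\vartheta^i|,\qquad G_t=\int_0^t\alpha^\top(\mu\,du+dB)-\Phi_t .$$
It is *admissible* if $\mathbb E\sup_tG_t^2<\infty$. We call $D=1-G$ its *shortfall*.

**Mean-variance optimization problem.** Fix an initial wealth $x_0$ and a target $m>x_0$. We minimize $\mathrm{Var}(G_T)$, subject to $\mathbb EG_T=m-x_0$, over four admissible classes. The values are denoted as follows.

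- $\mathcal V$: $\varepsilon=0$, and $\alpha$ is any progressive process with $\int_0^T|\alpha|^2dt<\infty$. This is AMP's problem.
- $\mathcal V^{\rm cal}_n$: $\varepsilon=0$, and trading occurs only at the dates $kT/n$, $0\le k<n$.
- $\mathcal V^{\rm st}_n$: $\varepsilon=0$, and $\vartheta$ is piecewise constant, with at most $n$ trading dates in expectation.
- $\mathcal V^{\rm tc}_\varepsilon$: all strategies are allowed, with cost rate $\varepsilon>0$.

Each class of gains is a cone, and $\inf_{k\ge0}\mathbb E(1-kG_T)^2=1-(\mathbb EG_T)_+^2/\mathbb EG_T^2$. Hence, in each class,

$$\mathcal V_\bullet=(m-x_0)^2\frac{\gamma_\bullet}{1-\gamma_\bullet},\qquad\text{where }\gamma_\bullet=\inf\mathbb ED_T^2.\tag{2.1}$$

## 3 Generic estimates

We use the following assumptions.

**(A1)** There is a solution $(\Gamma,Z)$, with $0<\Gamma\le1$ and $\Gamma_0<1$, of the Riccati BSDE
$$d\Gamma_t=\Gamma_t\big(|h_t|_R^2\,dt+Z_t^\top dW_t\big),\qquad\Gamma_T=1,\qquad h=R^{-1}\mu+\mathrm{diag}(\rho)Z .$$

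**(A2)** The solution of $d\Xi=-\Xi\,h^\top(\mu\,dt+dB)$, $\Xi_0=1$, satisfies $\bar\Xi:=\sup_t\Xi_t\in L^p$ for some $p>2$.

**(A3)** $\sup_t\mathbb E\exp\big(a(|\sigma_t|^2+|Z_t|^2)\big)<\infty$ for some $a>0$.

The BSDE is that of AMP, written for correlated drivers. Their exponential moment condition (H2) implies (A2), by the proof of their Lemma A.2. We shall check that (A3) is automatic in our models.

For an admissible strategy, put $\Delta=\mathbb ED_T^2-\Gamma_0$ and $\widetilde D=D/\Xi$.

**Theorem 3.1.** *Assume (A1) and (A2). Parts (i)–(iii) concern admissible strategies.*

*(i) If $\varepsilon=0$, then for every stopping time $\tau\le T$,*
$$\mathbb E[\Gamma_\tau D_\tau^2]=\Gamma_0+\mathbb E\int_0^\tau\Gamma|\alpha-hD|_R^2\,dt .$$
*This also holds in the frictionless class. In that class the unique minimizer of $\mathbb ED_T^2$ is $\alpha=h\Xi$, with $D=\Xi$ and value $\Gamma_0$.*

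*(ii) For any $\varepsilon\ge0$, with $\tau_0=\inf\{t:D_t\le0\}\wedge T$,*
$$\mathbb E\int_0^{\tau_0}\Gamma|\alpha-hD|_R^2\,dt+2\,\mathbb E\int_{[0,\tau_0]}\Gamma D_-\,d\Phi\le\Delta .$$

*(iii) For each $\zeta\in(0,1)$, $\mathbb P(\inf_t\widetilde D_t\le1-\zeta)\to0$ as $\Delta\to0$, uniformly over strategies and cost rates.*

*(iv) Let $\mathcal E=\mathbb E\int_0^T(1+|\mu|^2)|\alpha-h\Xi|^2dt$. Any strategy with $\mathcal E<\infty$ and $\|\Phi_T\|_2\le1$ is admissible, and satisfies $\Delta\le C(\mathcal E+\|\Phi_T\|_2)$.*

**Lemma 3.2.** *Assume (A1) and (A3). For $M\in\{S^1,\dots,S^d,\Xi,\Gamma\}$ and any real $a$,*
$$\sup_{t\in I}|(M_t/M_s)^a-1|=\mathcal O(\ell^{1/2}).$$

Both results are proved in Appendix A. By (2.1),

$$\mathcal V_\bullet-\mathcal V=(m-x_0)^2\frac{\gamma_\bullet-\Gamma_0}{(1-\gamma_\bullet)(1-\Gamma_0)},\tag{3.1}$$

so it suffices to study the infimum of $\Delta$ in each class.

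**Proposition 3.3.** *Assume (A1)–(A3). Suppose that $h^i_t=\beta_i(t)\sigma^i_t$ for all $i$, with $\beta_i$ deterministic and $\frac12$-Hölder. Then*
$$\mathcal V^{\rm st}_n-\mathcal V\le\mathcal V^{\rm cal}_n-\mathcal V=O(n^{-1}),\qquad\mathcal V^{\rm tc}_\varepsilon-\mathcal V=O(\varepsilon^{2/3}).$$

*Proof.* At each point $s$ of the grid of mesh $\delta$, invest the amount $\beta_i(s)\Xi_s$ in asset $i$. By Lemma 3.2, for $t\in I$,
$$\alpha^i_t-h^i_t\Xi_t=\sigma^i_t\,\Xi_s\Big(\beta_i(s)\frac{S^i_t}{S^i_s}-\beta_i(t)\frac{\Xi_t}{\Xi_s}\Big)=\bar\Xi\,\mathcal O(\delta^{1/2}).$$
Likewise, each trade after the first has size $\bar\Xi\,\mathcal O(\delta^{1/2})$. Hölder's inequality and Theorem 3.1(iv) give $\Delta\le C(\delta+\varepsilon\delta^{-1/2})$. Take $\delta=T/n$ or $\delta\asymp\varepsilon^{2/3}$. ∎

## 4 Multivariate affine Volterra models

Here $R$ is the identity and $\sigma^i=\sqrt{V^i}$, where
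$$V_t=v_0(t)+\int_0^tK(t-u)AV_u\,du+\int_0^tK(t-u)\,\mathrm{diag}\big(\nu_i\sqrt{V^i_u}\big)\,dW_u .$$
We take $v_0$ bounded and $K(t)=\mathrm{diag}(t^{H_i-1/2})$, with $H_i\in(0,1/2]$. As in AMP, $V$ is nonnegative and continuous, and its moments of all orders are bounded on $[0,T]$.

Under the hypotheses of AMP's Theorem 4.4, (A1) and (A2) hold with

$$Z^i_t=\nu_i\psi^i(T-t)\sqrt{V^i_t},\qquad \psi^i(t)=\int_0^t(t-u)^{H_i-1/2}F_i(\psi(u))\,du,\tag{4.1}$$

where $\psi$ is continuous and the $F_i$ are quadratic polynomials.

**Theorem 4.1.** *In this model, assume (A1), (A2) and (4.1). Then the conclusions of Proposition 3.3 hold.*

*Proof.* We have $h^i_t=(\theta_i+\rho_i\nu_i\psi^i(T-t))\sigma^i_t$. Since $F_i(\psi)$ is bounded, $\psi^i$ is Hölder continuous of order $H_i+\frac12$.

It remains to check (A3). Let $f(t)=\sup_{u\le t}\|V_u\|_q$ for $q\ge2$. The Burkholder–Davis–Gundy (BDG) inequality, whose constant is $O(\sqrt q)$, gives
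$$f\le C+C\,|K|*f+C\sqrt{qf},$$
with $C$ independent of $q$. Thus $f\le Cq+C|K|*f$, and the Gronwall lemma for integrable kernels gives $f(T)\le Cq$. Expanding the exponential yields (A3). ∎

## 5 Multivariate quadratic Volterra models

### 5.1 The model

We consider the rough Stein–Stein model of AMP's Section 6, with $d$ assets:
$$\sigma^i_t=Y^i_t=Y^i_0+\eta_i\int_0^t(t-u)^{H_i-1/2}dW^i_u .$$
Here $H_i\in(0,1/2)$, $\eta_i,\theta_i>0$ and $|\rho_i|<1$. The filtration is generated by $(B,B^\perp)$. Set
$$H=\min_iH_i,\qquad\bar H=\max_iH_i,\qquad r_i=1/(R^{-1})_{ii}.$$
Asset $i$ is called **coupled** if $\rho_i\ne0$, or if $R_{ij}\neq0$ for some $j\ne i$.

In $L^2([0,T],\mathbb R^d)$, define
$$k^i_t(u)=\eta_i(u-t)^{H_i-1/2}\mathbf 1_{u>t}\,\mathbf e_i,\qquad g_t(u)=\mathbf 1_{u>t}\,\mathbb E[Y_u\mid\mathcal F_t].$$
Throughout this section we assume the following.

**(Q)** Conditions (A1) and (A2) hold, and $Z^i_t=2\langle k^i_t,\Psi_tg_t\rangle$. Here $\Psi_t$ is a deterministic, bounded, self-adjoint, negative definite operator, which is Lipschitz in $t$ for the operator norm.

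Condition (Q) holds under the hypotheses of AMP's Theorem 5.9. In our coordinates, their sign condition reads

$$\mathrm{Id}-\mathrm{diag}(\rho)^2-\mathrm{diag}(\rho)R\,\mathrm{diag}(\rho)\succeq0.\tag{5.1}$$

Under (5.1), their Lemmas 5.6 and 5.7 solve the BSDE with $\Psi_t=-P^*(\mathrm{Id}+\Sigma_t)^{-1}P$. The operator $P$ is bounded and invertible, and $\Sigma_t$ is an integral over $(t,T]$ of uniformly bounded nonnegative operators. This gives the stated properties of $\Psi$. Their exponential moment condition then gives (A2). That condition holds in particular for all small $T$, because $Y_t$ and $Z_t$ are Gaussian with bounded means and variances.

**Lemma 5.1.** *The process $(Y,h)$ is Gaussian, $\|h_t-h_s\|_2\le C|t-s|^H$, and (A3) holds. If asset $i$ is coupled, then $\mathbb E[(h^i_t)^2\mid Y^i_t=0]>0$ for all $t\in(0,T)$. If it is not coupled, then $h^i=\theta_iY^i$.*

The proof is in Appendix B.1. We use the continuous version of $h$.

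### 5.2 The zeros of the volatility

We have

$$\mathrm{Var}(Y^i_t\mid\mathcal F_s)=\eta_i^2(t-s)^{2H_i}/(2H_i).\tag{5.2}$$

Consequently $Y^i$ has a continuous local time at zero,
$$L^i_t=\lim_{b\to0}\frac1{2b}\int_0^t\mathbf 1_{|Y^i_u|\le b}\,du\quad\text{in }L^2;$$
see Berman (1973) and Geman and Horowitz (1980).

For a cell $I=[s,s+\ell]$ and $u\in[0,1]$, define the rescaled increment and its prediction,
$$y^i_I(u)=\ell^{-H_i}(Y^i_{s+\ell u}-Y^i_s),\qquad\hat y^i_I(u)=\mathbb E[y^i_I(u)\mid\mathcal F_s].$$
Define also the envelope
$$\omega_I=1+\sup_{[0,T]}(|Y|+|h|)+\ell^{-H}\sup_{t\in I}|h_t-h_s|+\sum_i\sup_{[0,1]}(|y^i_I|+|\hat y^i_I|).$$
By Kolmogorov's criterion and Jensen's inequality, $\omega_I=\mathcal O(1)$.

The limiting objects are a fractional Brownian motion and its prediction from the past. For a two-sided Brownian motion $w$, let
$$\hat y(u)=\int_{-\infty}^0\big((u-v)^{H-1/2}-(-v)^{H-1/2}\big)dw_v,\qquad y(u)=\hat y(u)+\int_0^u(u-v)^{H-1/2}dw_v .$$

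**Lemma 5.2.** *(i) For $N\ge0$, uniformly in $b>0$,*
$$\mathbb E[\omega_I^N\varphi(Y^i_s/b)]\le Cbs^{-H_i}\quad(s>0),\qquad \ell\sum_I\omega_I^N\varphi(Y^i_s/b)=\mathcal O(b+\ell).$$

*(ii) Suppose $H_i=H$. Let $f\ge0$ be continuous on $\mathbb R\times L^2([0,1])^2$, with $f(x,\chi)\le C(1+\|\chi\|)^N\varphi(x)$. On the grid of mesh $\delta$, put $f_I=f(\delta^{-H}Y^i_s,\hat y^i_I,y^i_I)$. Let $F$ be a continuous process, not necessarily adapted, with $\sup|F|\in L^{p'}$ for some $p'>1$. Then*
$$\lim_{\delta\to0}\delta^{1-H}\,\mathbb E\sum_IF_sf_I=\Big(\int_{\mathbb R}\mathbb Ef(x,\eta_i\hat y,\eta_iy)\,dx\Big)\,\mathbb E\int_0^TF\,dL^i .$$

*(iii) If asset $i$ is coupled, then $\mathbb E\int_0^T(h^i)^2dL^i>0$.*

Part (ii) is a weighted variant of the local time approximations of Jacod (1998) and Jeganathan (2004). We prove the lemma in Appendix B.2.

### 5.3 The sharp rates

Define the universal constant
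$$\kappa_H=\pi\,\mathbb E\left[\Big(\frac1{2H(2H+1)}+\int_0^1\hat y^2\,du-\Big(\int_0^1\hat y\,du\Big)^2\Big)^{1/2}\right].$$

**Theorem 5.3.** *Assume (Q), and suppose that some asset with $H_i=H$ is coupled.*

*(a) As $n\to\infty$,*
$$\mathcal V^{\rm cal}_n-\mathcal V\sim\frac{(m-x_0)^2}{(1-\Gamma_0)^2}\,\mathsf K\Big(\frac Tn\Big)^{H},\qquad \mathsf K=\kappa_H\sum_{i:H_i=H}\eta_i\sqrt{r_i}\;\mathbb E\int_0^T\Gamma_t\,(\Xi_th^i_t)^2\,dL^i_t,$$
*and $0<\mathsf K<\infty$. Every other deterministic set of $n$ dates also leaves an excess variance of at least $cn^{-H}$.*

*(b) As $n\to\infty$, $\ \mathcal V^{\rm st}_n-\mathcal V\asymp n^{-H/(1-H)}$.*

*(c) As $\varepsilon\to0$, $\ \mathcal V^{\rm tc}_\varepsilon-\mathcal V\asymp\varepsilon^{H/(1+H)}$.*

The idea behind the lower bounds is that the volatility changes sign in about $\delta^{H-1}$ cells of length $\delta$, while the optimal exposure keeps its sign across these cells. In each of them, the investor must either reverse a large position or hold a wrong exposure.

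*Proof.* The exact equivalent in (a) is proved in Appendix C. Here we prove the other claims.

*Step 1: counting sign changes.* Fix a coupled asset $i$ with $H_i=H$. Let $y_*=\mathbf 1_{[0,1/2)}-\mathbf 1_{[1/2,1]}$, and set
$$f(x,\hat y,y)=(1-|x|)_+\,\big(1-4\|x+y-y_*\|_{L^2}\big)_+ .$$
If $f_I>0$, Chebyshev's inequality gives two subsets $I_\pm$ of the interior of $I$, each of measure at least $\delta/4$, such that

$$0<\pm Y^i<2\delta^H\quad\text{on }I_\pm .\tag{5.3}$$

The process $y-\hat y$ is independent of $\hat y$. It has full support in $L^2([0,1])$, because fractional integration has dense range. Therefore $\int\mathbb Ef(x,\eta_i\hat y,\eta_iy)\,dx>0$.

Let $\Omega_M$ be the event that $\Gamma$, $\Xi$ and $S^i$ stay in $[1/M,M]$, and put
$$F_t=\mathbf 1_{\Omega_M}\min\{1,(M|h^i_t|-2)_+\}.$$
As $M\to\infty$, $F_t$ increases to $\mathbf 1_{h^i_t\ne0}$. By Lemma 5.2(iii), we can fix $M$ such that $\mathbb E\int F\,dL^i>0$. By Lemma 5.2(i) and (ii), the sum $\mathcal N=\sum_IF_sf_I$ then satisfies, for small $\delta$,
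$$\mathbb E\mathcal N\ge c\delta^{H-1},\qquad\|\mathcal N\|_2\le C\delta^{H-1}.$$

Now take any admissible strategy. Let $\Omega'$ be the event that $\inf\widetilde D>1/2$ and that $h^i$ oscillates by at most $1/M$ on every cell. By Theorem 3.1(iii), $\mathbb P(\Omega')\to1$ as $\delta,\Delta\to0$. By the Cauchy–Schwarz inequality, there are $c_0,\delta_0,\Delta_0>0$, independent of the strategy, such that

$$\mathbb E[\mathcal N\mathbf 1_{\Omega'}]\ge c_0\delta^{H-1}\qquad\text{whenever }\delta\le\delta_0,\ \Delta\le\Delta_0 .\tag{5.4}$$

In proving the lower bounds, we may assume $\Delta\le\Delta_0$.

*Step 2: the lower bounds.* Call a cell *critical* if $F_sf_I\mathbf 1_{\Omega'}>0$. In that case $\tau_0=T$ and $D\ge1/(2M)$. Moreover, on that cell, $h^iD$ has constant sign and $|h^iD|\ge2\kappa$, where $\kappa=1/(4M^2)$.

Say that a cell contains a *reversal* if, in its interior, $\vartheta^i$ takes a value above $\kappa\delta^{-H}/(2M)$ and a value below $-\kappa\delta^{-H}/(2M)$.

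Suppose that, in a critical cell, $|\alpha^i-h^iD|<\kappa$ at some point of $I_+$ and at some point of $I_-$. At these two points, $\alpha^i=\vartheta^iS^iY^i$ has the same sign and has modulus above $\kappa$. By (5.3), the cell contains a reversal.

Hence, in a critical cell without a reversal, $|\alpha^i-h^iD|\ge\kappa$ on all of $I_+$ or on all of $I_-$. Such a cell contributes at least $c\delta$ to $\int\Gamma|\alpha-hD|_R^2dt$.

Let $\mathcal N'$ be the sum of $F_sf_I\le1$ over the critical cells that contain a reversal. Then (5.4) and Theorem 3.1(ii) give

$$c_0\delta^{H-1}\le C\Delta/\delta+\mathbb E\mathcal N'.\tag{5.5}$$

We apply this inequality in three ways.

- With $n$ trades in expectation, $\mathbb E\mathcal N'\le n$. Choose $\delta\asymp n^{-1/(1-H)}$ with $c_0\delta^{H-1}\ge2n$. Then $\Delta\ge c\delta^H\ge cn^{-H/(1-H)}$.
- With costs, each critical cell with a reversal contributes at least $c\varepsilon\delta^{-H}$ to $\int\Gamma D_-d\Phi$. Hence $\mathbb E\mathcal N'\le C\Delta\delta^H/\varepsilon$. The choice $\delta\asymp\varepsilon^{1/(1+H)}$ gives $\Delta\ge c\varepsilon^{H/(1+H)}$.
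- With $n$ deterministic dates, reversals can occur only in $n$ deterministic cells. Lemma 5.2(i) gives $\mathbb E\mathcal N'\le1+C\sum_{k=1}^nk^{-H}\le Cn^{1-H}$. Take $\delta=T/(jn)$, with $j$ a large fixed integer. Then $\Delta\ge cn^{-H}$.

*Step 3: a regularized position.* Fix a small $\delta$, and let $\lambda(x)=x/(x^2+\delta^{2H})$. At the start of a cell $I$ of length $\ell\ge\delta$, invest the amount $\Xi_sh^i_s\lambda(Y^i_s)$ in each asset $i$, and hold these shares. For $t\in I$,
$$\frac{\alpha^i_t-h^i_t\Xi_t}{\Xi_s}=h^i_s\big(\lambda(Y^i_s)Y^i_t-1\big)\frac{S^i_t}{S^i_s}+\Big(h^i_s\frac{S^i_t}{S^i_s}-h^i_t\frac{\Xi_t}{\Xi_s}\Big).$$
By Lemmas 3.2 and 5.1, the last bracket is $\mathcal O(\ell^H)$. Also,
$$|\lambda(Y^i_s)Y^i_t-1|\le\frac{|Y^i_t-Y^i_s|+\delta^H}{(\delta^{2H}+(Y^i_s)^2)^{1/2}} .$$
Therefore

$$\int_I|\alpha-h\Xi|^2dt\le\bar\Xi^2\,\ell\,\Big(\Theta_\ell\,\omega_I^4\sum_i\frac{\ell^{2H}}{\delta^{2H}+(Y^i_s)^2}+\mathcal O(\ell^{2H})\Big).\tag{5.6}$$

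Here $\Theta_\ell=C\max_{i,I}\sup_{t\in I}(S^i_t/S^i_s)^2$ is $\mathcal O(1)$, by Lemma 3.2 and (1.1).

*Step 4: the upper bound in (b).* Let $\delta=T4^{-j}$ and $b_\ell=\delta^{-1/2}\ell^{H+1/2}$. Start from the grid of mesh $\ell_0=T2^{-j}$. Recursively bisect a cell of length $\ell>\delta$ whenever $\min_i|Y^i_s|<b_\ell$. Each decision is made at the left endpoint of the cell concerned, so the resulting trading dates are stopping times. On each retained cell, use the position of Step 3.

By Lemma 5.2(i), the expected number of bisections at length $\ell$ is at most $Cb_\ell/\ell$. Since $H<1/2$, the expected number of trading dates is at most
$$T/\ell_0+C\sum_{\ell=2^k\delta}\delta^{-1/2}\ell^{H-1/2}\le C\delta^{H-1}.$$

On every retained cell of length $\ell$, including $\ell=\delta$, we have $\delta^{2H}+(Y^i_s)^2\ge\frac12(b_\ell^2+(Y^i_s)^2)$ for all $i$. By (5.6) and Lemma 5.2(i), the retained cells of length $\ell$ contribute at most
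$$\bar\Xi^2\,\mathcal O\big(\ell^{2H}/b_\ell+\ell^{2H}\big)=\bar\Xi^2\,\mathcal O\big(\delta^{1/2}\ell^{H-1/2}+\ell^{2H}\big)$$
to $\int_0^T|\alpha-h\Xi|^2dt$. The sum over dyadic $\ell\in[\delta,\ell_0]$ is $\bar\Xi^2\mathcal O(\delta^H)$. Hölder's inequality and (A2) give $\mathcal E\le C\delta^H$.

Choose $\delta\asymp n^{-1/(1-H)}$ so that the expected number of dates is at most $n$, and apply Theorem 3.1(iv).

*Step 5: the upper bound in (c).* Use the position of Step 3 on the uniform grid of mesh $\delta$. The estimate of Step 4, with $\ell=\delta$ only, gives $\mathcal E\le C\delta^H$.

We have $|\lambda|\le\delta^{-H}$ and $|\lambda'(x)|\le\delta^{-2H}\varphi(x/\delta^H)$. The amount of asset $i$ traded at the end of $I$ is therefore at most
$$\bar\Xi\big(\omega_I|\lambda(Y^i_{s+\delta})-\lambda(Y^i_s)|+\delta^{-H}\mathcal O(\delta^H)\big)\le\bar\Xi\big(C\delta^{-H}\omega_I^4\varphi(Y^i_s/\delta^H)+\mathcal O(1)\big).$$
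The initial trade has size at most $C\delta^{-H}$. Lemma 5.2(i) gives $\Phi_T\le\varepsilon\bar\Xi\,\mathcal O(1/\delta)$.

For $\delta\asymp\varepsilon^{1/(1+H)}$, Theorem 3.1(iv) yields $\Delta\le C(\delta^H+\varepsilon/\delta)\le C\varepsilon^{H/(1+H)}$. In every case, (3.1) converts the bounds on $\Delta$ into the stated bounds. ∎

**Corollary 5.4.** *Assume (Q), and let asset $i$ be coupled. With positive probability, the amount that the frictionless Markowitz portfolio invests in asset $i$ is not integrable over $[0,T]$.*

*Proof.* By Theorem 3.1(i), this amount is a positive multiple of $\Xi h^i/Y^i$. On the event that it is integrable, dominated convergence gives
$$\frac1b\int_0^T\Xi|h^i|\mathbf 1_{|Y^i|\le b}\,dt\le\int_0^T\frac{\Xi|h^i|}{|Y^i|}\mathbf 1_{|Y^i|\le b}\,dt\longrightarrow0 .$$
The left side converges in probability to $2\int\Xi|h^i|dL^i$. By Lemma 5.2(iii), this limit is positive with positive probability. ∎

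**Remark 5.5.** Step 2 counts only reversals. The lower bound in (b) therefore persists under continuous trading, provided that the position in asset $i$ switches between long and short at most $n$ times on average.

## 6 Examples: rough Stein–Stein for one and two assets

**One asset.** If $\rho=0$, then $h=\theta Y$. In the Markovian case $H=1/2$, AMP's Corollary 5.12 gives $h_t=\beta(t)Y_t$ with $\beta$ of class $C^1$. In both cases, under (A1) and (A2), Proposition 3.3 gives the rate $O(n^{-1})$. If $\rho\ne0$ and $H<1/2$, then under (Q) the rate is exactly $n^{-H}$. The slow rate thus comes from leverage and memory together, in a model whose volatility changes sign.

**Two assets.** AMP's first experiment has $H_1=0.08$, $H_2=0.4$, $\rho_1=\rho_2=-0.7$ and uncorrelated stocks. Condition (5.1) holds, so Theorem 5.3 applies at least for short horizons. The three exponents are approximately $0.080$, $0.087$ and $0.074$, and they depend only on the rough asset. Halving the leading term in (a) requires $2^{12.5}\approx5800$ times as many dates. These statements are asymptotic, and do not measure the gap at a given trading frequency.

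We have not identified exact constants in (b) and (c), and we have not treated Wishart-type covariance models.

## Appendix A. Proof of the generic estimates

*Proof of Theorem 3.1.* With $D_{0-}=1$, Itô's formula gives
$$d(\Gamma D^2)=\Gamma|\alpha-hD|_R^2\,dt+\Gamma(D+D_-)\,d\Phi+d(\text{local martingale}).$$
This is the usual completion of squares, with a term added for the fees. We localize, and pass to the limit using $\Gamma\le1$ and $\mathbb E\sup D^2<\infty$. For $\varepsilon=0$, this proves (i).

The process $D$ has only upward jumps. Hence $D\ge D_-\ge0$ on $[0,\tau_0]$, and either $\tau_0=T$ or $D_{\tau_0}=0$. It follows that $\Gamma_{\tau_0}D_{\tau_0}^2\le D_T^2$, and the same limiting argument proves (ii).

For (iii), we use $\Xi$ as numéraire, following Gouriéroux et al. (1998). Itô's formula gives

$$d\widetilde D=\Xi^{-1}(hD-\alpha)^\top dB^*+\Xi^{-1}d\Phi,\qquad dB^*=dB+(\mu+Rh)\,dt.\tag{A.1}$$

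The positive local martingale $\Gamma\Xi^2/\Gamma_0$ is dominated by $\bar\Xi^2/\Gamma_0$. It is therefore the density process of a probability $\mathbb P^*\sim\mathbb P$. By Girsanov's theorem, $B^*$ is a $\mathbb P^*$-Brownian motion with correlation matrix $R$.

By (ii), the stochastic integral in (A.1), stopped at $\tau_0$, has $\mathbb P^*$-expected quadratic variation at most $\Delta/\Gamma_0$. If $\inf\widetilde D\le1-\zeta$, then this already holds for the infimum over $[0,\tau_0]$. Since $\Phi$ is nondecreasing, Doob's inequality gives
$$\mathbb P^*(\inf\widetilde D\le1-\zeta)\le\Delta/(\Gamma_0\zeta^2).$$
As $\mathbb P\ll\mathbb P^*$, (iii) follows.

For (iv), write $D=\Xi+X+\Phi$, where $X=\int(h\Xi-\alpha)^\top(\mu\,dt+dB)$. Then $\mathbb E\sup X^2\le C\mathcal E$, so the strategy is admissible. For every real $a$, $\Xi+aX$ is an admissible frictionless shortfall. The optimality of $\Xi$ thus gives $\mathbb E[\Xi_TX_T]=0$. Hence
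$$\Delta=2\mathbb E[\Xi_T\Phi_T]+\mathbb E(X_T+\Phi_T)^2\le C(\mathcal E+\|\Phi_T\|_2).\qquad∎$$

*Proof of Lemma 3.2.* The drift and the squared diffusion coefficient of $\log M$ are bounded by $C(|\sigma|^2+|Z|^2)$. The BDG inequality gives $\sup_I|\log(M_t/M_s)|=\mathcal O(\ell^{1/2})$.

By Jensen's inequality and (A3), each fixed exponential moment of $\int_I(|\sigma|^2+|Z|^2)dt$ is bounded for small $\ell$. The Cauchy–Schwarz inequality and Doob's inequality for exponential martingales then give $\sup_I(M_t/M_s)^a=\mathcal O(1)$. We conclude with $|e^x-1|\le|x|(1+e^x)$. ∎

## Appendix B. Proofs of the technical lemmas

### B.1 Proof of Lemma 5.1

We have
$$g_t=\mathbf 1_{(t,T]}\Big(Y_0+\sum_j\int_0^tk^j_u\,dW^j_u\Big),$$
so $(Y,Z,h)$ is Gaussian with bounded means and variances. This gives (A3). Moreover,
$$\mathbb E\|g_t-g_s\|^2\le C|t-s|,\qquad\|k^i_t-k^i_s\|\le C|t-s|^{H_i}.$$
Since $\Psi$ is Lipschitz, the Hölder bound on $h$ follows.

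If asset $i$ is not coupled, the definition of $h$ gives $h^i=\theta_iY^i$.

Now fix $t\in(0,T)$, and let $z_{ij}(u)=2\langle k^i_t,\Psi_t(\mathbf 1_{(t,T]}k^j_u)\rangle$. This function is continuous on $[0,t]$, and $z_{ii}(t)<0$ because $\Psi_t$ is negative definite. We have
$$h^i_t-\mathbb Eh^i_t=\sum_j\int_0^t\Big((R^{-1})_{ij}\theta_j\eta_j(t-u)^{H_j-1/2}+\rho_iz_{ij}(u)\Big)dW^j_u .$$

Suppose that $\mathbb E[(h^i_t)^2\mid Y^i_t=0]=0$. By Gaussianity, $h^i_t$ is then an affine function of $Y^i_t$. The covariance matrix of $W$ is positive definite, since $|\rho_j|<1$ for all $j$. So the $j$-th integrand vanishes for $j\ne i$, and the $i$-th is a multiple of $(t-u)^{H_i-1/2}$.

Let $u\uparrow t$. The power kernels blow up, while the $z_{ij}$ stay bounded. For $j\neq i$, this forces $(R^{-1})_{ij}=0$, and hence $R_{ij}=0$ for all $j\neq i$. For $j=i$, it forces $\rho_iz_{ii}\equiv0$, and hence $\rho_i=0$. Thus asset $i$ is not coupled. ∎

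### B.2 Proof of Lemma 5.2

We drop the index $i$ from $Y^i$ and $L^i$.

*(i)* Fix $0=s_0<s_1<\dots<s_l$ and cells $I_1,\dots,I_q$. Let $\mathsf p$ be the density of $\mathbf Y=(Y_{s_1},\dots,Y_{s_l})$. We claim that

$$\mathsf p(z)\,\mathbb E\Big[\prod_k\omega_{I_k}^N\,\Big|\,\mathbf Y=z\Big]\le C\prod_{j=1}^l(s_j-s_{j-1})^{-H_i}.\tag{B.1}$$

By Gram–Schmidt, $\mathbf Y=\mathbb E\mathbf Y+A\xi$, with $\xi$ standard Gaussian and $A$ lower triangular. By (5.2), $A_{jj}\ge c(s_j-s_{j-1})^{H_i}$.

Each $\omega_{I_k}$ is at most $1+\|X\|$, where $X$ is a Banach-valued Gaussian vector with bounded moments, jointly Gaussian with $\xi$. Write $X=\sum_j\mathbb E[X\xi_j]\xi_j+X'$, with $X'$ independent of $\xi$. The conditional expectation in (B.1) is then at most $C(1+|\xi|)^{Nq}$. The Gaussian density absorbs this factor, which proves (B.1).

The case $l=q=1$ gives the first bound in (i). For the second, the cell with $s=0$ contributes $\mathcal O(\ell)$. Expand the $q$-th power of the remaining sum, and group the terms by their $l$ distinct left endpoints. Use $\varphi\le1$, $\int\varphi(z/b)\,dz=\pi b$ and (B.1). Since $t^{-H_i}$ is integrable, the $q$-th moment is at most $C\sum_{l=1}^q\ell^{q-l}b^l$, as required.

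The same computation with integrals, followed by Fatou's lemma, shows that $L_T$ has all moments.

*(ii)* Write $\chi_I=(\hat y^i_I,y^i_I)$, and let $\langle f\rangle$ denote the integral in the statement. Let $X$ be a real Wiener integral with a deterministic integrand. Fix $t\in(0,T)$, and let $I$ be the cell containing $t$.

By scaling, $\chi_I$ has the law of $\eta_i(\hat y,y)$, with the lower integration limit $-\infty$ replaced by $-s/\delta$. It therefore converges in law to $\eta_i(\hat y,y)$.

For each $u$, the Wiener kernels of $\chi_I(u)$ are bounded in $L^2$, uniformly in $u$, and they concentrate at $t$. So they converge weakly to zero. Since $Y_s\to Y_t$ in $L^2$, it follows that $\mathrm{Cov}(\chi_I,X)$ and $\mathrm{Cov}(\chi_I,Y_s)$ tend to zero in $L^2([0,1])^2$.

By Gaussian regression, the law of $(X,\chi_I)$ given $Y_s=\delta^Hx$ converges to a product. Its factors are the law of $X$ given $Y_t=0$ and the law of $\eta_i(\hat y,y)$. Writing $\mathsf p_t$ for the density of $Y_t$, we obtain
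$$\delta^{-H}\mathbb E[e^{\mathrm iX}f_I]=\int\mathsf p_s(\delta^Hx)\,\mathbb E[e^{\mathrm iX}f(x,\chi_I)\mid Y_s=\delta^Hx]\,dx\longrightarrow\langle f\rangle\,\mathsf p_t(0)\,\mathbb E[e^{\mathrm iX}\mid Y_t=0].$$
The necessary uniform integrability comes from (B.1), which also bounds the integrand by $C\varphi(x)s^{-H}$.

Set $A^\delta_t=\delta^{1-H}\sum_{s<t}f_I$. The first cell contributes $O(\delta^{1-H})$, and elsewhere we integrate in time by dominated convergence. This gives
$$\mathbb E[e^{\mathrm iX}A^\delta_t]\to\langle f\rangle\int_0^t\mathsf p_u(0)\,\mathbb E[e^{\mathrm iX}\mid Y_u=0]\,du=\langle f\rangle\,\mathbb E[e^{\mathrm iX}L_t].$$
By (i), $A^\delta_T$ is bounded in every $L^q$. The variables $e^{\mathrm iX}$ span a dense subspace of $L^{p'}$. Therefore $\mathbb E[\xi A^\delta_t]\to\langle f\rangle\mathbb E[\xi L_t]$ for all $\xi\in L^{p'}$.

This proves (ii) for step processes $F$. A continuous $F$ is approximated by step processes in the norm $\|\sup_t|\cdot|\|_{p'}$, and Hölder's inequality controls the error uniformly in $\delta$.

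*(iii)* The same approximation by step processes, together with (B.1), gives
$$\mathbb E\int_0^T(h^i)^2dL=\lim_{b\to0}\frac1{2b}\mathbb E\int_0^T(h^i)^2\mathbf 1_{|Y|\le b}\,dt=\int_0^T\mathsf p_t(0)\,\mathbb E[(h^i_t)^2\mid Y_t=0]\,dt .$$
This is positive by Lemma 5.1. ∎

## Appendix C. The exact constant

Let $\delta=T/n$ and $\varepsilon=0$. Lemma 5.2(iii) gives $\mathsf K>0$, and Hölder's inequality gives $\mathsf K<\infty$. By (3.1), it remains to prove that
$$\gamma^{\rm cal}_n-\Gamma_0\sim\mathsf K\delta^H .$$
For a cell $I$, write $\mathbb E_s=\mathbb E[\,\cdot\mid\mathcal F_s]$ and $\|X\|_I^2=\delta^{-1}\mathbb E_s\int_I|X_t|_R^2dt$.

*Step 1: a one-period problem.* For amounts $v\in\mathbb R^d$ and a shortfall $x\in\mathbb R$, put
$$e^0_t(v,x)=\mathrm{diag}(Y_t)v-h_sx,\qquad\bar Y=\delta^{-1}\mathbb E_s\int_IY\,dt,\qquad Q_i=\delta^{-1}\mathbb E_s\int_I(Y^i-\bar Y^i)^2dt .$$
By (5.2), $Q_i=\delta^{2H_i}\mathsf q_i(\hat y^i_I)$, where
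$$\mathsf q_i(\hat y)=\frac{\eta_i^2}{2H_i(2H_i+1)}+\int_0^1\hat y^2-\Big(\int_0^1\hat y\Big)^2 .$$
We have the orthogonal decomposition

$$\|e^0(v,x)\|_I^2=|\mathrm{diag}(\bar Y)v-h_sx|_R^2+\|\mathrm{diag}(Y-\bar Y)v\|_I^2 .\tag{C.1}$$

The last term is at least $c\sum_i\delta^{2H_i}v_i^2$. In particular,

$$|v|\le C\delta^{-\bar H}\|e^0(v,x)\|_I .\tag{C.2}$$

Let $\Lambda_I=\min_v\|e^0(v,1)\|_I^2$, and let $v_I$ be the minimizer. Note that $\Lambda_I\le|h_s|_R^2$. We claim that

$$\delta\sum_I\Lambda_I=\mathcal O(\delta^H),\qquad\delta^{1-H}\,\mathbb E\sum_I\Gamma_s\Xi_s^2\Lambda_I\to\mathsf K .\tag{C.3}$$

The first cell is negligible. On the other cells, $\bar Y^j\neq0$ almost surely. In the variables $z_j=\bar Y^jv_j$, the last term of (C.1) is the squared norm of $\sum_jz_jX_j$, where $\|X_j\|_I^2=Q_j/(\bar Y^j)^2$.

If only the $j$-th term of this sum is kept, the minimum is
$$\Lambda^j_I=\min_{z_j}\Big\{r_j(z_j-h^j_s)^2+\frac{Q_j}{(\bar Y^j)^2}z_j^2\Big\}=(h^j_s)^2\frac{r_jQ_j}{Q_j+r_j(\bar Y^j)^2}.$$
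Put $\nu_j=\min\{1,Q_j/(\bar Y^j)^2\}$. Then
$$\Lambda^j_I\le|h_s|^2\nu_j,\qquad\nu_j\le C\omega_I^4\varphi(Y^j_s/\delta^{H_j}).$$

If $d=1$, then $\Lambda_I=\Lambda_I^1$. Otherwise, relabel the assets so that $\nu_1\ge\nu_2\ge\cdots$. The minimizers for $\Lambda_I$ and $\Lambda^1_I$ both satisfy $|z|\le C|h_s|$. The triangle inequality gives
$$\big|\sqrt{\Lambda_I}-\sqrt{\Lambda^1_I}\big|\le C|h_s|\sqrt{\nu_2};$$
when $\nu_2=1$, this holds because both roots are at most $|h_s|_R$. Consequently

$$\Big|\Lambda_I-\sum_j\Lambda^j_I\Big|\le C|h_s|^2\sum_{i\ne j}\sqrt{\nu_i\nu_j}.\tag{C.4}$$

Since $2\sqrt{\nu_i\nu_j}\le\nu_i+\nu_j$, Lemma 5.2(i) gives the first claim of (C.3).

Next we show that the error in (C.4) is negligible. Given $B$, the variables $Y^i_s$ and $Y^j_s$ are independent Gaussians, with standard deviations of orders $s^{H_i}$ and $s^{H_j}$. Hence
$$\mathbb E|Y^i_sY^j_s|^{-9/10}\le Cs^{-9(H_i+H_j)/10}.$$
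Using $\sqrt{\varphi(x)}\le|x|^{-3/4}$ and Hölder's inequality, we get
$$\mathbb E\big[|h_s|^2\sqrt{\nu_i\nu_j}\big]\le C\delta^{3H/2}s^{-3(H_i+H_j)/4}.$$
So the sum over cells of the errors in (C.4), multiplied by $\delta^{1-H}$, tends to zero in $L^1$. It is bounded in every $L^q$, and therefore tends to zero in every $L^q$.

If $H_j>H$, then $\delta\sum_I\Lambda^j_I=\mathcal O(\delta^{H_j})$ is also negligible. If $H_j=H$, apply Lemma 5.2(ii) with $F=\Gamma\Xi^2(h^j)^2$ and
$$f(x,\hat y,y)=\frac{r_j\mathsf q_j(\hat y)}{\mathsf q_j(\hat y)+r_j\big(x+\int_0^1\hat y\big)^2}.$$
Here $\int f\,dx=\pi\sqrt{r_j\mathsf q_j(\hat y)}$, so $\langle f\rangle=\kappa_H\eta_j\sqrt{r_j}$. This proves (C.3).

*Step 2: comparison with the true error.* Suppose that an investor with shortfall $x$ at time $s$ invests the amounts $v$ and holds the shares over $I$. With $J^i_t=S^i_t/S^i_s-1$,
$$\alpha^i_t=v_i(1+J^i_t)Y^i_t,\qquad D_t=x-v^\top J_t .$$
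Let $e_t(v,x)=\sqrt{\Gamma_t/\Gamma_s}\,(\alpha_t-h_tD_t)$. By Lemmas 3.2 and 5.1, there is $\xi_I=\mathcal O(1)$, not depending on $(v,x)$, such that

$$\sup_{t\in I}|e_t(v,x)-e^0_t(v,x)|_R\le\xi_I\big(\delta^{1/2}|v|+\delta^H|x|\big).\tag{C.5}$$

Fix $0<a<\min\{\frac12-\bar H,\frac H4\}$, and define $\mathcal G_I=\{\mathbb E_s\xi_I^2\le\delta^{-2a}\}\in\mathcal F_s$. By Markov's inequality, the probability that some $\mathcal G_I$ fails is $O(\delta^N)$ for every $N$. On $\mathcal G_I$, (C.2) and (C.5) give
$$\big|\,\|e(v,x)\|_I-\|e^0(v,x)\|_I\big|\le C\delta^{1/2-\bar H-a}\|e^0(v,x)\|_I+\delta^{H-a}|x| .$$
Thus there are deterministic numbers $o_\delta\to0$ such that, on $\mathcal G_I$ and for all $(v,x)$,

$$\|e(v,x)\|_I^2\ge x^2\big((1-o_\delta)\Lambda_I-o_\delta\delta^H\big),\tag{C.6}$$

$$\|e(xv_I,x)\|_I^2\le x^2\big((1+o_\delta)\Lambda_I+o_\delta\delta^H\big).\tag{C.7}$$

*Step 3: the lower bound.* It suffices to consider a sequence of admissible grid strategies with $\Delta\to0$. If $v_s$ denotes the amounts chosen at time $s$, Theorem 3.1(i) reads
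$$\Delta=\delta\sum_I\mathbb E\big[\Gamma_s\|e(v_s,D_s)\|_I^2\big].$$
Fix $\zeta\in(0,1)$. Let $\Omega''$ be the event that all the $\mathcal G_I$ hold and $\inf\widetilde D>1-\zeta$. By Theorem 3.1(iii), $\mathbb P(\Omega'')\to1$. The summands above are nonnegative, so (C.6) gives
$$\Delta\ge(1-\zeta)^2\,\delta\,\mathbb E\Big[\mathbf 1_{\Omega''}\sum_I\Gamma_s\Xi_s^2\big((1-o_\delta)\Lambda_I-o_\delta\delta^H\big)\Big].$$
By (C.3) and (A2), the variables $\delta^{1-H}\sum_I\Gamma_s\Xi_s^2\Lambda_I$ are uniformly integrable. Therefore $\liminf\delta^{-H}\Delta\ge(1-\zeta)^2\mathsf K$.

*Step 4: the upper bound.* At each grid point $s$, invest the amounts $D_sv_I$. Stop at the first grid point $\tau<T$ at which $|\widetilde D_\tau-1|>\zeta$, or at which the event $\mathcal G_I$ of the next cell fails. From then on, hold no stock. Put $\tau=T$ if there is no such point.

At grid points $s<\tau$, we have $|D_s|\le2\Xi_s$. By (C.2) and Lemma 3.2, $|v_I|\sup_I|J|=\mathcal O(\delta^{1/2-\bar H})$. Then (1.1) gives $\sup|D|\le\bar\Xi\,\mathcal O(1)$. The strategy is thus admissible, and $\sup|D|$ is bounded in $L^{p'}$ for some $p'>2$.

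Since $D_T=D_\tau$ and $\Gamma_T=1$, Theorem 3.1(i) and (C.7) yield

$$\Delta\le(1+\zeta)^2\,\delta\,\mathbb E\sum_I\Gamma_s\Xi_s^2\big((1+o_\delta)\Lambda_I+o_\delta\delta^H\big)+\mathbb E[D_\tau^2\mathbf 1_{\tau<T}].\tag{C.8}$$

It remains to show that stopping is rare. By (C.1), we have $|\mathrm{diag}(\bar Y)v_I-h_s|_R\le\sqrt{\Lambda_I}$ and $\delta^{H_i}|v_{I,i}|\le C\sqrt{\Lambda_I}$. Hence $\sup_I|e^0(v_I,1)|_R\le C\omega_I\sqrt{\Lambda_I}$. Together with (C.5) and Lemma 3.2, this shows that on each cell before $\tau$,
$$\Xi_t^{-1}|\alpha_t-h_tD_t|\le\xi'_I\big(\sqrt{\Lambda_I}+\delta^H\big),\qquad\xi'_I=\mathcal O(1).$$
By (1.1), $\max_I\xi'_I=\mathcal O(\delta^{-H/4})$. With (C.3), this gives
$$\int_0^\tau\Xi^{-2}|\alpha-hD|^2dt=\mathcal O(\delta^{H/2}).$$

Now use (A.1) under $\mathbb P$. We bound the martingale part by the BDG inequality, and the drift by the Cauchy–Schwarz inequality. This gives $\sup_{t\le\tau}|\widetilde D_t-1|=\mathcal O(\delta^{H/4})$. Consequently $\mathbb P(\tau<T)=O(\delta^N)$ for every $N$.

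By Hölder's inequality, the last term of (C.8) is $o(\delta^H)$. Hence $\limsup\delta^{-H}\Delta\le(1+\zeta)^2\mathsf K$. Letting $\zeta\to0$ in Steps 3 and 4 completes the proof of Theorem 5.3. ∎
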